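# A Self-Contained Proof of the Optimality Certificate for Dynamic Spectrum Management with One Total Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic Spectrum Management (DSM) seeks the transmit powers that maximize a weighted sum of data rates over a multi-carrier interference channel, with interference treated as noise. Tsiaflakis, Tan, Yi, Chiang and Moonen showed that, under one total power constraint, this nonconvex problem is solvable in polynomial time if a channel matrix $\mathbf B$ is nonsingular and $\mathbf I-\mathbf B^{-1}$ is entrywise nonnegative. Their proof constructs a geometric program and appeals to interior point theory. We keep their change of variables and replace the rest by Jensen's inequality and a comparison of two volumes. The resulting proof is short and quotes no theorem from optimization or nonnegative matrix theory. Under the same condition, for $L$ user-tone pairs with positive noise, it reaches a fraction $1-\varepsilon$ of the global optimum in $O(L^4\log(L\beta/\varepsilon))$ real operations, where $\beta$ bounds the entries of $\mathbf B$ and their reciprocals.**

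## I. Introduction

Digital Subscriber Lines (DSL) that share a cable disturb each other through crosstalk. DSM limits the damage by choosing the power of every user on every tone. Maximizing the weighted sum of data rates in this way is NP-hard in general [2], so it is useful to know which channels are tractable.

Tsiaflakis et al. [1] identified such a class for the problem with one total power constraint. Their proof changes variables from transmitted to received powers. It then exchanges one normalization for another and adds auxiliary variables, arriving at a geometric program (GP) through four equivalent problems. The running time is taken from the theory of interior point methods [3]. A complete argument along these lines also needs size estimates for the particular GP, which are left implicit in [1]. Friedland and Gaubert [4] discuss this need and supply such estimates for a class of coercive GPs.

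A second line of work applies Perron–Frobenius theory to the problem [5], [6]. Under the same condition, stated as nonnegativity of a quasi-inverse, the achievable rates are described by a convex spectral radius constraint; see [7] for a recent account. This route rests on log-convexity of the spectral radius [8] and still needs a convex programming algorithm. Related convexity conditions for more general interference models are given in [9], and [10] gives a subgradient projection method that converges to the optimum under a convexity assumption.

In this paper, we prove the theorem of [1] directly, including its running time. One identity for the rates gives two facts. Every unsatisfactory point can be separated from all satisfactory points by an explicit hyperplane, and the satisfactory points include a cube of explicit size. A shrinking sequence of ellipsoids that contains this cube must therefore soon have a satisfactory center. No GP, barrier function or eigenvalue is needed.

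The ingredients have known sources. The use of received powers is from [1], and logarithmic coordinates are standard in GP. The ellipsoid method is due to Shor [11] and to Yudin and Nemirovskii [12]. Locating a small body near the optimum is its usual analysis [13], and obtaining the new ellipsoid by adding two quadratic inequalities is also known [14]. Our contribution is to combine these into a complete proof in which every estimate takes a line or two.

We write vectors and matrices in boldface, $\succeq$ for the entrywise order, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Exponentials and logarithms of vectors are taken entrywise.

## II. System Model

We use the general model of [1], which covers synchronous and asynchronous transmission. There are $N$ users and $K$ tones. User $n$ sends power $s_k^n$ on tone $k$ and sees noise power $\sigma_k^n>0$ there. The gain from user $m$ on tone $p$ into user $n$ on tone $k$ is $h_{k,p}^{n,m}\ge0$, with $h_{k,k}^{n,n}>0$. The gap to capacity is $\Gamma>0$, and it is already included in the crosstalk gains.

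We call a user-tone pair a *link* and number the links from $1$ to $L=NK$. For links $l=(n,k)$ and $j=(m,p)$, put

$$s_l=s_k^n,\qquad G_{lj}=\frac{h_{k,p}^{n,m}}{h_{k,k}^{n,n}},\qquad v_l=\frac{\Gamma\sigma_k^n}{h_{k,k}^{n,n}}. \tag{1}$$

Thus $G_{ll}=1$ and $v_l>0$. The loading of link $l$, in nats, is

$$r_l(\mathbf s)=\ln\frac{(\mathbf G\mathbf s+\mathbf v)_l}{(\mathbf G\mathbf s+\mathbf v)_l-s_l}. \tag{2}$$

## III. Spectrum Management Problem

Let $w_l\ge0$ be the weight of the user that owns link $l$, and let $P>0$ be the power budget. Up to a constant factor in the objective, problem (5) of [1] is

$$\mathrm{OPT}=\max\{\mathbf w^T\mathbf r(\mathbf s):\ \mathbf s\succeq\mathbf 0,\ \mathbf 1^T\mathbf s\le P\}. \tag{3}$$

A feasible allocation is *full* if $\mathbf 1^T\mathbf s=P$. As observed in [1], only these allocations matter.

*Lemma 1:* Problem (3) has a full maximizer.

*Proof:* A maximizer $\mathbf s$ exists by compactness. If $\mathbf s\ne\mathbf 0$, scaling it up has the same effect on (2) as scaling $\mathbf v$ down, which lowers no rate. If $\mathbf s=\mathbf 0$, every feasible allocation is optimal. ∎

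## IV. Optimality Certificate by Cutting Planes

### A. Polynomial time spectrum management

Define

$$\mathbf B=\mathbf G+\frac1P\,\mathbf v\mathbf 1^T,\qquad \beta=\max_{l,j}\max\{B_{lj},\,1/B_{lj}\}. \tag{4}$$

All entries of $\mathbf B-\mathbf I$ are positive. The condition of [1] is

$$\mathbf B\text{ is nonsingular and }\ \mathbf C\triangleq\mathbf I-\mathbf B^{-1}\succeq\mathbf 0. \tag{5}$$

(The definition displayed in [1] gives the transpose of our $\mathbf B$, which does not affect (5).)

We read "solved in polynomial time" as it is read for the interior point methods on which [1] relies. Any accuracy $\varepsilon$ must be reached in a number of real operations that is polynomial in the size of the problem and in $\log(1/\varepsilon)$. The operations are arithmetic, comparisons, square roots, $\exp$ and $\ln$. Bit operations are counted in Section IV-C.

*Theorem 1:* Suppose that (5) holds, and let $0<\varepsilon\le1/2$. A feasible allocation $\mathbf s$ for (3) with $\mathbf w^T\mathbf r(\mathbf s)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in $O(L^4\log(L\beta/\varepsilon))$ real operations.

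*Proof:* Measure power in units of $P$, so that $P=1$ and $\mathbf B$ is unchanged. Since $\mathbf C\mathbf B=\mathbf B-\mathbf I$ has positive entries, no row of $\mathbf C$ is zero. We can therefore define

$$\mathbf f(\mathbf x)=\mathbf x-\ln(\mathbf Ce^{\mathbf x}),\qquad\mathbf x\in\mathbb R^L. \tag{6}$$

*Step 1: Rates.* If $\mathbf s$ is full, then $\mathbf G\mathbf s+\mathbf v=\mathbf B\mathbf s$ and $\mathbf B\mathbf s-\mathbf s=\mathbf C\mathbf B\mathbf s$, so $\mathbf r(\mathbf s)=\mathbf f(\ln\mathbf B\mathbf s)$.

Conversely, if $\mathbf f(\mathbf x)\succeq\mathbf 0$, then $\mathbf B^{-1}e^{\mathbf x}=e^{\mathbf x}-\mathbf Ce^{\mathbf x}$ is nonnegative and nonzero. Scaling it to unit sum gives a full allocation $\mathbf s(\mathbf x)$. Its rate vector is $\mathbf f(\mathbf x)$, because adding a multiple of $\mathbf 1$ to $\mathbf x$ does not change $\mathbf f$. So it suffices to find a *good* point, meaning one with

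$$\mathbf f(\mathbf x)\succeq\mathbf 0\quad\text{and}\quad\mathbf w^T\mathbf f(\mathbf x)\ge(1-\varepsilon)\mathrm{OPT}.$$

*Step 2: A cut at every point that is not good.* Fix $\mathbf x$. For each $l$, the numbers $p_{lj}=C_{lj}e^{x_j}/(\mathbf Ce^{\mathbf x})_l$ are nonnegative and sum to one, and

$$f_l(\mathbf x+\mathbf z)=f_l(\mathbf x)+z_l-\ln\sum_jp_{lj}e^{z_j}.$$

The last logarithm is at least $\sum_jp_{lj}z_j$, by Jensen's inequality, and at most $\max_jz_j$. Let $\mathbf g_l$ be the $l$th unit vector minus $(p_{l1},\dots,p_{lL})^T$. Then

$$f_l(\mathbf x+\mathbf z)\le f_l(\mathbf x)+\mathbf g_l^T\mathbf z\qquad\text{for all }\mathbf z, \tag{7}$$

$$f_l(\mathbf x+\mathbf z)\ge f_l(\mathbf x)-t\qquad\text{for }\mathbf z\in[0,t]^L. \tag{8}$$

As (7) holds at every $\mathbf x$, each $f_l$ is concave. Choose

$$\mathbf g=\begin{cases}\mathbf g_l\ \text{ for some }l\text{ with }f_l(\mathbf x)<0,&\text{if there is one},\\ \sum_lw_l\mathbf g_l,&\text{otherwise}.\end{cases} \tag{9}$$

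If $\mathbf x'$ is good and $\mathbf x$ is not, then the selected function, $f_l$ or $\mathbf w^T\mathbf f$, is larger at $\mathbf x'$ than at $\mathbf x$. Hence (7) gives $\mathbf g^T(\mathbf x'-\mathbf x)>0$.

*Step 3: A cube of good points.* Take a full maximizer $\mathbf s^*$ and the flat allocation $\mathbf s^\circ=\mathbf 1/L$. Put $\mathbf x^*=\ln\mathbf B\mathbf s^*$ and $\mathbf x^\circ=\ln\mathbf B\mathbf s^\circ$. Both points lie in $[-\ln\beta,\ln\beta]^L$, since the entries of $\mathbf B\mathbf s^*$ and $\mathbf B\mathbf s^\circ$ are weighted averages of entries of $\mathbf B$. Also $\mathbf f(\mathbf x^*)=\mathbf r(\mathbf s^*)\succeq\mathbf 0$, and

$$f_l(\mathbf x^\circ)=-\ln\Big(1-\frac{1}{L(\mathbf B\mathbf s^\circ)_l}\Big)\ge\frac1{L\beta}.$$

With $\eta=\varepsilon/(L\beta)$ and $\bar{\mathbf x}=(1-\varepsilon)\mathbf x^*+\varepsilon\mathbf x^\circ$, concavity gives

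$$\mathbf f(\bar{\mathbf x})\succeq(1-\varepsilon)\mathbf f(\mathbf x^*)+\eta\mathbf 1. \tag{10}$$

By (8), every point of the cube $Q=\bar{\mathbf x}+[0,\eta]^L$ is good. This cube lies in the ball of radius $R=\sqrt L\,(1+\ln\beta)$ about the origin.

*Step 4: Comparing volumes.* For positive definite $\mathbf H$, let $E$ be the ellipsoid $\{\mathbf x':(\mathbf x'-\mathbf x)^T\mathbf H^{-1}(\mathbf x'-\mathbf x)\le1\}$. Given $\mathbf g\ne\mathbf 0$, put $q=L+2$ and $\mathbf d=\mathbf H\mathbf g/\sqrt{\mathbf g^T\mathbf H\mathbf g}$. Let $E^+$ be the ellipsoid given by

$$\mathbf x^+=\mathbf x+\frac{\mathbf d}{q},\qquad\mathbf H^+=\Big(1+\frac1{Lq}\Big)\Big(\mathbf H-\frac2q\,\mathbf d\mathbf d^T\Big). \tag{11}$$

Use affine coordinates $\mathbf u$ in which $E$ is the unit ball and $\mathbf d$ is the first unit vector. The half-space $\mathbf g^T(\mathbf x'-\mathbf x)\ge0$ becomes $u_1\ge0$, and $E^+$ becomes

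$$\frac qL\Big(u_1-\frac1q\Big)^2+\sum_{i\ge2}u_i^2\le1+\frac1{Lq},\quad\text{that is,}\quad\|\mathbf u\|^2+\frac2L\,u_1(u_1-1)\le1 .$$

The half ball has $0\le u_1\le1$, so it lies in $E^+$. Moreover,

$$\Big(\frac{\operatorname{vol}E^+}{\operatorname{vol}E}\Big)^2=\Big(1+\frac1{Lq}\Big)^L\Big(1-\frac2q\Big)\le e^{-1/q}.$$

Start from the ball of radius $R$ about the origin. Apply (9) and (11) at the current center $T$ times, where $T$ is the least integer above $2Lq\ln(2R/\eta)$, and stop early if $\mathbf g=\mathbf 0$. Suppose that no center examined is good. By Step 2, $\mathbf g$ never vanishes and $Q$ stays inside every ellipsoid. Then

$$\eta^L=\operatorname{vol}Q\le(2R)^Le^{-T/(2q)}<\eta^L,$$

a contradiction. So, among the examined centers with $\mathbf f(\mathbf x)\succeq\mathbf 0$, one that maximizes $\mathbf w^T\mathbf f(\mathbf x)$ is good.

Computing $\mathbf C$ takes $O(L^3)$ operations, each round takes $O(L^2)$, and $T=O(L^2\log(L\beta/\varepsilon))$. ∎

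### B. Optimality Analysis

The proof allows zero weights and maximizers that switch links off. The number of rounds does not depend on the weights. Since $\mathrm{OPT}\le\sum_lw_l\ln(1+P/v_l)$, the theorem also gives any prescribed additive accuracy at logarithmic cost.

Inequality (7) also yields a certificate that can be checked for a given allocation, however it was found. This is the Lagrange dual bound, and it is closely related to the Friedland–Karlin inequalities used in [5].

*Corollary 1:* Suppose that (5) holds. Let $\mathbf s$ be full, and form the vectors $\mathbf g_l$ at $\mathbf x=\ln\mathbf B\mathbf s$. If $\boldsymbol\lambda\succeq\mathbf w$ and $\sum_l\lambda_l\mathbf g_l=\mathbf 0$, then $\mathrm{OPT}\le\boldsymbol\lambda^T\mathbf r(\mathbf s)$. If in addition $\lambda_l=w_l$ whenever $s_l>0$, then $\mathbf s$ is globally optimal.

*Proof:* By $\mathbf f(\mathbf x^*)\succeq\mathbf 0$ and (7),

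$$\mathrm{OPT}\le\boldsymbol\lambda^T\mathbf f(\mathbf x^*)\le\boldsymbol\lambda^T\mathbf f(\mathbf x)=\boldsymbol\lambda^T\mathbf r(\mathbf s).$$

The second claim follows because $r_l(\mathbf s)=0$ when $s_l=0$. ∎

### C. Algorithm DSM-CP

The cutting plane (CP) procedure in the proof is summarized below. It does not need to know $\mathrm{OPT}$ or $Q$.

**Algorithm 1** DSM-CP, for channels satisfying (5)

- **Step 1** Compute $\mathbf C$. Set $\mathbf x=\mathbf 0$ and $\mathbf H=R^2\mathbf I$.
- **Step 2** If $\mathbf f(\mathbf x)\succeq\mathbf 0$, record $\mathbf x$.
- **Step 3** Compute $\mathbf g$ by (9). If $\mathbf g=\mathbf 0$, go to Step 5.
- **Step 4** Update $\mathbf x$ and $\mathbf H$ by (11). If fewer than $T$ updates have been made, go to Step 2.
- **Step 5** Take the recorded $\mathbf x$ with the largest $\mathbf w^T\mathbf f(\mathbf x)$. Output $(\mathbf I-\mathbf C)e^{\mathbf x}$, scaled to total power $P$.

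The same estimates give a bound on bit operations. For this supplement only, we leave the rounding of the ellipsoids to the following special case of [15, Theorem 4.3.13].

> Let $\varphi:\mathbb R^L\to\mathbb R$ be concave and computable at rational points, to any requested number of digits, in polynomial time. Given an integer $\rho\ge1$ and a rational $\tau\in(0,1)$, one can find in polynomial time a rational $\mathbf x\in[-\rho-2,\rho+2]^L$ with $\varphi(\mathbf x)\ge\max_{[-\rho,\rho]^L}\varphi-\tau$.

*Theorem 2:* Suppose that (5) holds and that $\mathbf G,\mathbf v,P,\mathbf w$ and $\varepsilon\in(0,1/2]$ are rational. A rational feasible $\mathbf s$ with $\mathbf w^T\mathbf r(\mathbf s)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the binary length of these data.

*Proof:* The case $\mathbf w=\mathbf 0$ is trivial, so normalize to $P=1$ and $\mathbf 1^T\mathbf w=1$. Let $\rho=\lceil\log_2\beta\rceil$. On $[-\rho-2,\rho+2]^L$, every $f_l$ is at most $U=2\rho+4+\max_l1/(\mathbf C\mathbf 1)_l$. The function

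$$\varphi(\mathbf x)=\mathbf w^T\mathbf f(\mathbf x)-\frac{2U}{\eta}\max_l\max\{0,\ \eta-f_l(\mathbf x)\}$$

is concave. It can be evaluated in polynomial time by factoring the largest term out of each sum in (6). By (10), $\varphi(\bar{\mathbf x})\ge(1-\varepsilon)\mathrm{OPT}+\eta$.

Taking $\tau=\eta/2$, we obtain $\mathbf x$ with $\varphi(\mathbf x)\ge(1-\varepsilon)\mathrm{OPT}+\eta/2>0$. The subtracted term is therefore below $U$. Hence $\mathbf f(\mathbf x)\succeq(\eta/2)\mathbf 1$ and $\mathbf w^T\mathbf f(\mathbf x)\ge(1-\varepsilon)\mathrm{OPT}+\eta/2$.

Round $e^{\mathbf x}$ upward to a rational $\mathbf y$ of polynomial length with $\ln\mathbf y-\mathbf x\in[0,\eta/2]^L$. By (8), $\ln\mathbf y$ is good. Its allocation $\mathbf B^{-1}\mathbf y/(\mathbf 1^T\mathbf B^{-1}\mathbf y)$ is rational and can be computed exactly. ∎

## V. An Example

Consider two users on one tone, with $P=1$, $\mathbf v=(1,1)^T$, $\mathbf w=(2,1)^T$ and

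$$\mathbf G=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}2&2\\1&2\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}0&1\\1/2&0\end{bmatrix}.$$

Condition (5) holds. On full allocations the objective equals $2\ln2-\ln(1+s_2)$, which is strictly convex in $s_2$. Thus (5) does not make the objective concave in the transmit powers.

In the coordinates of the proof, $f_1=x_1-x_2$ and $f_2=x_2-x_1+\ln2$. The function $\mathbf w^T\mathbf f$ is unbounded above on $\mathbb R^2$, so the first case of (9) cannot be omitted. The optimum is $\mathbf s=(1,0)^T$, and Corollary 1 certifies it with $\boldsymbol\lambda=(2,2)^T$.

## VI. Conclusion

Under condition (5) and one total power constraint, polynomial time spectrum management follows from Jensen's inequality, a cube of near-optimal points and one elementary ellipsoid step. The argument proves the theorem of [1] with an explicit operation count and without an outside complexity result. Algorithm DSM-CP was chosen for the brevity of its analysis, and we do not claim that it is faster than a GP solver in practice.
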